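# Hybrid steepest descent without convexity: an exact stationarity criterion for analytic objectives on $\mathbb R^n$ and related split problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far convexity can be weakened in the iteration $x_{k+1}=T(x_k-\lambda_k\nabla\Phi(x_k))$ on $\mathbb R^n$, where the steps are positive, vanishing and nonsummable. Let $\Phi$ be real analytic. We prove that bounded sequences have only stationary cluster points, for every strongly nonexpansive $T$ with a fixed point, if and only if at every noncritical point the Hessian of $\Phi$ has at most **two** negative eigenvalues on the tangent space of the level set. The same condition characterizes the Morse–Sard property of $\Phi$ on all closed convex sets. If a $C^2$ function violates the condition, then for any prescribed steps there is a proximal mapping $T$ for which every starting point produces a segment of nonstationary cluster points. For the split hierarchical iteration of Ansari, Nimana and Petrot we obtain sharp bounds on the rank of the linear operator. They concern stationarity of the combined objective on the split feasible set.

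**MSC:** 47H09; 47J25; 49J40; 58K05; 90C26

**Keywords:** hierarchical variational inequality; split minimization problem; hybrid steepest descent method; strongly nonexpansive operators; Morse–Sard theorem

## 1 Introduction

In 2001, Yamada [1] proposed the hybrid steepest descent method for variational inequalities over the fixed point set $K=\operatorname{Fix}(T)$ of a nonexpansive operator. For a differentiable objective $\Phi$, the problem is to find $x^*\in K$ such that

$$\langle\nabla\Phi(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in K.\tag{1.1}$$

We call the solutions *stationary points* and denote their set by $\Sigma(\Phi,K)$. Up to the order of its two half-steps, the method is

$$x_{k+1}=T\bigl(x_k-\lambda_k\nabla\Phi(x_k)\bigr),\qquad k\ge1.\tag{1.2}$$

Yamada's convergence theorem requires a strongly monotone gradient. Motivated by power control in networks, Iiduka [2] later treated nonmonotone problems in Euclidean space, under a hypothesis on the decay of the differences of the iterates.

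In 2014, Ansari, Nimana and Petrot [3] joined this problem to the split problems of Censor and Elfving [4] and Censor and Segal [5]. For gradients, their split hierarchical problem asks for

$$x^*\in\Sigma(\phi,\operatorname{Fix}(T))\quad\text{such that}\quad Ax^*\in\Sigma(\psi,\operatorname{Fix}(S)),\tag{1.3}$$

where $A$ is linear. They noted that their argument needs no convexity in finite dimensions [3, Remark 3.4 and Section 4.1]. It does need the hypothesis that $\|x_{k+1}-x_k\|$ is of smaller order than the step size, which cannot be checked in advance. This leaves a basic question: *for which nonconvex objectives do these iterations work without such a hypothesis?* The usual descent argument is unavailable, since $\Phi(x_k)$ need not decrease when $T$ is not a projection.

Two other approaches to nonconvex problems are known. The differential inclusion method of Benaïm, Hofbauer and Sorin [6] and Davis *et al.* [7] gives stationarity of all cluster points if the stationary values contain no interval. This Sard condition holds when the objective and the constraint set are both tame [7, 8]. A fixed point set, however, can be any closed convex set. The second approach uses other algorithms, designed for the case where $K$ is the solution set of a convex minimization problem. Recently, Merchav and Sabach [9] obtained a rate without any error bound in this setting, for a selected output rather than for all iterates.

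On the negative side, Ríos-Zertuche [10] constructed a nonsmooth function, together with step sizes, for which a subgradient sequence has noncritical cluster points. He closed Whitney's arc of critical points [11] by a descending path and sent the iterates around loops approaching this circuit. We use the same picture. In our setting, however, the smooth objective and the steps are prescribed, and only the operator describing the convex constraint may be chosen.

Our answer uses the following number. For $\Phi\in C^2(\mathbb R^n)$ and $\nabla\Phi(x)\ne0$, let $\operatorname{ind}(\Phi,x)$ be the largest dimension of a subspace of $\nabla\Phi(x)^\perp$ on which $\nabla^2\Phi(x)$ is negative definite. Put

$$\operatorname{ind}\Phi:=\max\{\operatorname{ind}(\Phi,x):\nabla\Phi(x)\neq0\},$$

with the value $0$ for constant $\Phi$. Convex functions have index $0$, and $-\|x\|^2$ has index $n-1$.

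Fix any positive, vanishing, nonsummable steps and a real analytic $\Phi$. We prove that the bounded sequences (1.2) have only stationary cluster points, for all strongly nonexpansive $T$ with a fixed point, **exactly when $\operatorname{ind}\Phi\le2$** (Theorem 3.10). No error bound and no regularity of $\operatorname{Fix}(T)$ are assumed. Sufficiency rests on a Morse–Sard theorem for arbitrary convex constraint sets. Its closest predecessors restrict the dimension of the space: they concern differences of convex functions in the plane [12] and distance functions in $\mathbb R^3$ [13]. Here the dimension is arbitrary. Necessity is proved for all $C^2$ objectives, and the failure occurs from every starting point.

Section 2 collects definitions and two classical tools. Section 3 proves the convergence theorem, the Morse–Sard theorem and the converse. Section 4 treats split, multiplicative and linearly perturbed problems.

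## 2 Preliminaries

All spaces are Euclidean. We write $d(x,C)$ for the distance from $x$ to $C$, and $P_C$ for the projection onto a closed convex set $C$. *Null* means of Lebesgue measure zero. A sequence $\{\lambda_k\}\subset(0,\infty)$ is *admissible* if $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$.

A nonexpansive operator $T$ is *strongly nonexpansive* [14] if, for bounded sequences, $\|x_k-y_k\|-\|Tx_k-Ty_k\|\to0$ implies $(x_k-y_k)-(Tx_k-Ty_k)\to0$. Its fixed point set is closed and convex. Taking constant sequences gives

$$\|Tx-z\|<\|x-z\|\qquad(x\notin\operatorname{Fix}(T),\ z\in\operatorname{Fix}(T)).\tag{2.1}$$

An operator $S$ is a *cutter* if $\langle x-Sx,z-Sx\rangle\le0$ for all $x$ and all $z\in\operatorname{Fix}(S)$. The proximal mapping of a proper closed convex function is firmly nonexpansive, hence a strongly nonexpansive cutter. Its fixed points are the minimizers of the function.

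The first lemma is the density argument used by Bates [15].

**Lemma 2.1** *Let $Z$ be a set, and let $\pi:Z\to\mathbb R^2$ and $g:Z\to\mathbb R$ satisfy $|g(x)-g(x')|\le L\|\pi(x)-\pi(x')\|^2$ for all $x,x'\in Z$. Then $g(Z)$ is null.*

*Proof* The function $g$ factors through $\pi$, and the factor extends to the closure of $\pi(Z)$. We may therefore assume that $Z\subset\mathbb R^2$ is compact and $\pi$ is the identity. Covering by discs shows that $g$ maps null sets to null sets.

Fix $j\in\mathbb N$ and a density point $y$ of $Z$. If $y'\in Z$ and $r=\|y'-y\|$ is small, every point $y+\frac ij(y'-y)$, $0\le i\le j$, lies within $r/j$ of $Z$. Chaining gives

$$|g(y')-g(y)|\le jL(3r/j)^2=9Lr^2/j.$$

Thus $g$ maps the part of $Z$ in any sufficiently small disc of radius $r$ about $y$ into an interval of length $18Lr^2/j$. By Vitali's theorem, disjoint discs of this kind, with radii at most $1$, cover $Z$ up to a null set. Hence $g(Z)$ has outer measure $O(1/j)$. Let $j\to\infty$. ∎

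The second lemma is Whitney's construction [11], arranged as a loop.

**Lemma 2.2** *There are $B\ge1$, a continuous $u:[0,3]\to\mathbb R^3$ and a continuous nondecreasing $w:[0,3]\to[-1,0]$ such that*

(i) *$u(\tau)=\tau e_1$ and $w=-1$ on $[0,1]$, while $u(\tau)=(\tau-3)e_1$ and $w=0$ on $[2,3]$;*

(ii) *$\|u\|\ge1$ on $[1,2]$;*

(iii) *$w(\tau)-w(\tau')\le B\|u(\tau)-u(\tau')\|^2$ unless $(\tau,\tau')\in[2,3]\times[0,1]$.*

*Proof* Let $Y=[-1,1]^3$ and $\sigma_j(y)=c_j+\frac25y$, where $c_1,\dots,c_8$ are the points $(\pm\frac12,\pm\frac12,\pm\frac12)$. The cubes $\sigma_jY$ are disjoint and lie in $\operatorname{int}Y$. Choose disjoint polygonal arcs $J_0,\dots,J_8$, where $J_0$ joins $-e_1$ to $\sigma_1(-e_1)$, $J_j$ joins $\sigma_j(e_1)$ to $\sigma_{j+1}(-e_1)$ for $1\le j\le7$, and $J_8$ joins $\sigma_8(e_1)$ to $e_1$. Apart from their endpoints, we take them in $\operatorname{int}Y\setminus\bigcup_j\sigma_jY$. This is possible because that open set is connected and is not separated by polygonal arcs.

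Divide $[0,1]$ into $17$ equal intervals. By the contraction principle there is a continuous path $(\hat u,\hat w)$ in $Y\times[0,1]$, from $(-e_1,0)$ to $(e_1,1)$, with $\hat w$ nondecreasing, which on these intervals alternately runs through the arcs $(J_j,j/8)$ and the copies $(\sigma_j\hat u,(j-1+\hat w)/8)$.

We claim that points in different pieces with different values of $\hat w$ are at distance at least some $\delta>0$. Nonadjacent pieces are disjoint compact sets. The points of copy $j+1$ with $\hat w\ne j/8$ lie in the compact set $\sigma_{j+1}\hat u([\frac1{17},1])$, which misses $J_j$. The same argument applies to copy $j$ and $J_j$, proving the claim.

For two parameters with different values of $\hat w$, let $i\ge0$ be the greatest depth of a copy containing both. Then

$$|\hat w(\tau)-\hat w(\tau')|\le8^{-i}\le(2/5)^{2i}\le\delta^{-2}\|\hat u(\tau)-\hat u(\tau')\|^2.$$

On $[1,2]$, let $u$ first follow the polygon $e_1,\,2e_1,\,2e_1+3e_2,\,e_1+3e_2$, with $w=-1$. It then follows $3e_2-\hat u$, with $w=\hat w-1$, and finally the polygon $-e_1+3e_2,\,-2e_1+3e_2,\,-2e_1,\,-e_1$, with $w=0$. As in the claim, the remaining pairs in (iii) with different values of $w$ are uniformly separated. Thus (iii) holds for large $B$. ∎

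## 3 Nonconvex hierarchical problems and convergence results

We first reduce stationarity of the cluster points to a property of the stationary values. We then prove this property for analytic objectives of index at most two, and construct counterexamples for all larger indices.

### 3.1 The split hierarchical iteration

Let $T$ be strongly nonexpansive on $\mathbb R^n$, let $S$ be a strongly nonexpansive cutter on $\mathbb R^l$, and let $A:\mathbb R^n\to\mathbb R^l$ be linear and nonzero. Let $\phi\in C^1(\mathbb R^n)$ and $\psi\in C^1(\mathbb R^l)$, and assume that

$$K:=\operatorname{Fix}(T)\cap A^{-1}(\operatorname{Fix}(S))\ne\emptyset.$$

We use the iteration of [3], with the following conditions on its parameters.

**Algorithm 3.1**

*Initialization:* Choose $\gamma\in(0,2/\|A\|^2)$, an admissible $\{\lambda_k\}$, and $\alpha_k,\beta_k\ge0$ with finite limits $\alpha_k/\lambda_k\to\bar\alpha$ and $\beta_k/\lambda_k\to\bar\beta$. Choose $x_1\in\mathbb R^n$.

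*Iterative step:* Compute

$$y_k=x_k-\gamma A^*\bigl(I-S(I-\beta_k\nabla\psi)\bigr)Ax_k,\qquad x_{k+1}=T(I-\alpha_k\nabla\phi)y_k.$$

The associated objective is $\Phi:=\bar\alpha\phi+\gamma\bar\beta\,\psi\circ A$.

**Remark 3.2** (i) Taking $A=S=I$, $\psi=0$ and $\alpha_k=\lambda_k$ gives (1.2).

(ii) Every solution of (1.3) lies in $\Sigma(\Phi,K)$. The two solution sets coincide if $\phi=0$, $\bar\beta>0$ and $\operatorname{Fix}(S)\subset A(\operatorname{Fix}(T))$. They also coincide if $\phi,\psi$ are convex, $\bar\alpha,\bar\beta>0$ and (1.3) is solvable. In general $\Sigma(\Phi,K)$ is larger, and our conclusions concern this set.

The next theorem adapts the method of [6, 7] to fixed point constraints.

**Theorem 3.3** *Let $\{x_k\}$ be a bounded sequence generated by Algorithm 3.1, with cluster set $\mathcal L$. Then the following statements hold.*

(i) *$d(x_k,K)\to0$ and $\|x_{k+1}-x_k\|\to0$.*

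(ii) *Every minimizer of $\Phi$ over $\mathcal L$ lies in $\Sigma(\Phi,K)$.*

(iii) *If $\Phi(\mathcal L\cap\Sigma(\Phi,K))$ has empty interior, then $\Phi(x_k)$ converges and $\mathcal L\subset\Sigma(\Phi,K)$.*

*Proof* (i) Let $z\in K$, $g_k=\nabla\psi(Ax_k)$ and $r_k=Ax_k-S(Ax_k-\beta_kg_k)$. The cutter inequality reads $\langle r_k-\beta_kg_k,Ax_k-Az-r_k\rangle\ge0$. Expanding the square, as in [3], gives

$$\begin{aligned}\|y_k-z\|^2\le{}&\|x_k-z\|^2+2\gamma\beta_k\langle A^*g_k,z-x_k\rangle\\&-\gamma(2-\gamma\|A\|^2)\|r_k\|^2+2\gamma\beta_k\|g_k\|\|r_k\|.\end{aligned}\tag{3.1}$$

The continuous operator $U=T(I-\gamma A^*(I-S)A)$ fixes $K$ pointwise. By (2.1), and by (3.1) with $\beta_k=0$, it satisfies $d(Ux,K)<d(x,K)$ for $x\notin K$. Moreover, $x_{k+1}-Ux_k\to0$.

Put $\delta=\limsup_k d(x_k,K)$, and choose $x_{k_j}\to\bar x$ with $d(x_{k_j+1},K)\to\delta$. Then $d(U\bar x,K)=\delta\ge d(\bar x,K)$, so $\bar x\in K$ and $\delta=0$. It follows that $x_{k+1}-x_k\to0$ and $y_k-x_k\to0$.

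(ii) The second line of (3.1) is at most $O(\beta_k^2)$. Since $\|x_{k+1}-z\|\le\|y_k-\alpha_k\nabla\phi(y_k)-z\|$, we obtain

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+2\lambda_k\langle\nabla\Phi(x_k),z-x_k\rangle+o(\lambda_k),\tag{3.2}$$

uniformly for $z$ in bounded subsets of $K$.

Set $t_k=\sum_{i<k}\lambda_i$ and $x(t)=x_k$ on $[t_k,t_{k+1})$. Summing (3.2) gives a constant $M$ with

$$\|x_j-P_Kx_k\|^2\le d(x_k,K)^2+M(t_j-t_k)\qquad(j\ge k).$$

Hence, whenever $s_j\to\infty$, the shifts $x(s_j+\cdot)$ are asymptotically equicontinuous. A subsequence converges locally uniformly to a continuous curve $\xi:[0,\infty)\to\mathcal L$, which satisfies

$$\|\xi(t)-z\|^2-\|\xi(s)-z\|^2\le2\int_s^t\langle\nabla\Phi(\xi(\tau)),z-\xi(\tau)\rangle\,d\tau\qquad(s\le t,\ z\in K).$$

Taking $z=\xi(s)$ gives $\max_{[s,t]}\|\xi-\xi(s)\|\le2(t-s)\max_{\mathcal L}\|\nabla\Phi\|$, so $\xi$ is Lipschitz. At its points of differentiability,

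$$\langle\dot\xi+\nabla\Phi(\xi),z-\xi\rangle\ge0\qquad(z\in K).\tag{3.3}$$

Substituting $z=\xi(t\pm\varepsilon)$, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $(\Phi\circ\xi)'=-\|\dot\xi\|^2$ almost everywhere. Thus $\Phi\circ\xi$ is nonincreasing, and by (3.3),

$$\xi(0)\notin\Sigma(\Phi,K)\quad\Longrightarrow\quad\Phi(\xi(1))<\Phi(\xi(0)).\tag{3.4}$$

Every point of $\mathcal L$ is the initial point of such a curve. This proves (ii).

(iii) Suppose that $\Phi(x_k)$ does not converge. Choose

$$\liminf_k\Phi(x_k)<c<c'<\limsup_k\Phi(x_k),\qquad c\notin\Phi(\mathcal L\cap\Sigma(\Phi,K)).$$

There are pairs $k<j$, with $k$ arbitrarily large, such that $\Phi(x_k)\le c$, $\Phi(x_j)\ge c'$, and $\Phi(x_i)>c$ for $k<i\le j$. A limit $\xi$ of the shifts by these $t_k$ has $\Phi(\xi(0))=c$, so $\xi(0)$ is not stationary.

If $t_j-t_k\le1$ infinitely often, then $\Phi\circ\xi$ reaches $c'$, contrary to monotonicity. Otherwise $\Phi(\xi(1))\ge c$, contrary to (3.4). Thus $\Phi(x_k)$ converges. Now $\Phi$ is constant on $\mathcal L$, and (ii) completes the proof. ∎

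### 3.2 Stationary values on convex sets

**Theorem 3.4** *Let $K\subset\mathbb R^n$ be closed and convex. The set $\Phi(\Sigma(\Phi,K))$ is null in each of the following cases, where $A$ denotes a linear map.*

(a) *$\Phi$ is real analytic and $\operatorname{ind}\Phi\le2$.*

(b) *$\Phi=\phi+\psi\circ A$, where $\phi$ is convex and $C^1$, $\nabla\psi$ is locally Lipschitz, and $\operatorname{rank}A\le2$.*

(c) *$\Phi=\psi\circ A$, where $\psi$ is $C^3$ and $\operatorname{rank}A\le3$.*

In (a), the signature of a quadratic form will bound the dimension of a set. A similar device is used in optimal transport [16].

*Proof* Write $Z=\Sigma(\Phi,K)$.

(a) By the classical Morse–Sard theorem, it suffices to work in $O=\{\nabla\Phi\ne0\}$. On $O$ put $\rho=1/\|\nabla\Phi\|$, $\nu=\rho\nabla\Phi$ and $q=\langle\nu,x\rangle$. Then

$$\langle x,d\nu\rangle-dq+\rho\,d\Phi=0.\tag{3.5}$$

The set $O$ is a countable union of analytic submanifolds on each of which $\Theta=(\nu,\Phi)$ has constant rank. To see this, argue by induction on the dimension. In a connected analytic chart, the rank is maximal on an open set. Any remaining point is a zero of a minor $\mu\not\equiv0$. It therefore lies on one of the countably many analytic hypersurfaces $\{\partial^\beta\mu=0,\ \nabla\partial^\beta\mu\ne0\}$, to which the induction applies.

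Fix such a submanifold $M$ and a point $\bar x\in M$. It suffices to treat a neighborhood of $\bar x$ in $M$. The rank theorem gives coordinates $(\xi,\eta)$ in which $\Theta$ depends only on $\xi$ and is an immersion in $\xi$. By (3.5), $q$ also depends only on $\xi$. For $x'\in M$ with coordinates $(\xi',\eta')$, define

$$F_{x'}(\xi)=\langle\nu(\xi),x'\rangle-q(\xi)+\rho(x')\bigl(\Phi(\xi)-\Phi(\xi')\bigr).$$

This function vanishes at $\xi'$, and by (3.5) so does its derivative. Let $\mathcal Q$ be the Hessian form of $F_{\bar x}$ at $\bar\xi$.

Take $x,x'\in Z\cap M$, labelled so that $\Phi(x)\ge\Phi(x')$. Since $\langle\nu(x),x'-x\rangle\ge0$,

$$0\le\rho(x')\bigl(\Phi(x)-\Phi(x')\bigr)\le F_{x'}(\xi)=\tfrac12\mathcal Q(\xi-\xi')+o(\|\xi-\xi'\|^2)\tag{3.6}$$

as $x,x'\to\bar x$. Differentiating (3.5) in a $\xi$-direction $v$ gives, at $\bar x$,

$$\mathcal Q(v)=-\langle\partial_v\nu,\partial_vx\rangle-\partial_v\rho\,\partial_v\Phi.\tag{3.7}$$

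Let $W$ be the restriction of $D\nu(\bar x)$ to $\nu(\bar x)^\perp$. It is the symmetric operator representing $\rho\nabla^2\Phi(\bar x)$ on that space. Let $P_-$ be the orthogonal projection onto its negative spectral subspace. The linear map $\pi v=P_-\partial_v\nu(\bar\xi)$ has rank at most $2$. We claim that, for some constant $c$,

$$\|\xi-\xi'\|\le c\|\pi(\xi-\xi')\|\quad\text{for }x,x'\in Z\cap M\text{ near }\bar x.\tag{3.8}$$

Otherwise a limit of normalized differences gives a unit vector $v$ with $\pi v=0$. By (3.6), $\partial_v\Phi=0$ and $\mathcal Q(v)\ge0$. Thus $y=\partial_vx$ is orthogonal to $\nu(\bar x)$, and $\partial_v\nu=Wy$. From $P_-Wy=0$ we get $P_-y=0$, while (3.7) gives $\langle Wy,y\rangle\le0$. Hence $Wy=0$ and $\partial_v\Theta=0$. This contradicts the immersion property and proves (3.8).

By (3.6) and (3.8), Lemma 2.1 applies to $\Phi$ and the map $x\mapsto\pi\xi$.

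(b) On a bounded part of $Z$, convexity of $\phi$ and stationarity give

$$\Phi(x')-\Phi(x)\ge\langle\nabla\Phi(x),x'-x\rangle-L\|Ax'-Ax\|^2\ge-L\|Ax'-Ax\|^2.$$

Interchange $x$ and $x'$, and apply Lemma 2.1.

(c) Restrict $\psi$ to the range of $A$. Its critical values are null by the Morse–Sard theorem. Near a point $\bar y$ with $\nabla\psi(\bar y)\ne0$, any $y,y'\in A(Z)$ satisfy

$$\langle\nabla\psi(y),y'-y\rangle\ge0\ge\langle\nabla\psi(y'),y'-y\rangle.$$

Both products, and hence $\psi(y')-\psi(y)$, are $O(\|y'-y\|^2)$. It also follows that $\langle\nabla\psi(\bar y),y'-y\rangle=o(\|y'-y\|)$ as $y,y'\to\bar y$. Lemma 2.1 therefore applies locally, with $\pi$ the projection onto $\nabla\psi(\bar y)^\perp$ in the range of $A$. ∎

### 3.3 Objectives of index at least three

For a nonempty compact convex set $C_0$ and a continuous convex $G:C_0\to[0,\infty)$, define

$$T_Gx:=\operatorname*{argmin}_{y\in C_0}\{\|y-x\|^2+G(y)^2\}.$$

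This is a proximal mapping. If $G$ has a zero, then $\operatorname{Fix}(T_G)=G^{-1}(0)$. Adding the strong convexity inequalities at two minimizers gives

$$\|T_Gx-T_{G'}x\|^2\le\max_{C_0}|G^2-G'^2|\qquad(x\in\mathbb R^n).\tag{3.9}$$

**Theorem 3.5** *Let $\Phi\in C^2(\mathbb R^n)$ satisfy $\operatorname{ind}\Phi\ge3$, and let $\{\lambda_k\}$ be admissible. There are an operator $T=T_G$, where $G$ has a zero, and a nonempty open segment disjoint from $\Sigma(\Phi,\operatorname{Fix}(T))$ with the following property. For every $x_1\in\mathbb R^n$, the sequence (1.2) is bounded, every point of the segment is a cluster point, and $\Phi(x_k)$ does not converge.*

The function $G$ will be a sum of distances to decreasing convex sets, with rapidly decreasing weights. As the steps vanish, these sets take effect one after another. They push the iterates uphill along the loop of Lemma 2.2, and after each lap the iterates fall back along a segment.

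Write $f=\nabla\Phi$. In the following definitions, all sets are nonempty, compact and convex.

- A pair $(C,D)$ with $D\subset C$ is *$\kappa$-sharp*, where $\kappa>0$, if $\langle f(P_Dx),x-P_Dx\rangle\ge\kappa\,d(x,D)$ for all $x\in C$.
- A *state* is a pair $(C,p)$ such that $(C,\{p\})$ is $\kappa$-sharp for some $\kappa>0$.
- A *trap* for $C$ is a pair $(D,r)$, with $D\subset C$ and $r>0$, such that $\langle f(x),x-P_Dx\rangle>0$ whenever $x\in C$ and $d(x,D)=r$.
- There is a *move* $(C,p)\to(C',p')$ between two states if $C'\subset C$ and some trap $(D,r)$ for $C$ satisfies
$$D\subset C',\qquad d(p,D)<r,\qquad\{x\in\Sigma(\Phi,C'):d(x,D)\le r\}\subset\{p'\}.$$

If $(C,D)$ is $\kappa$-sharp and $f$ is $L$-Lipschitz on $C$, then

$$\langle f(x),x-P_Dx\rangle\ge\tfrac\kappa2\,d(x,D)\qquad\bigl(x\in C,\ d(x,D)\le\kappa/(2L)\bigr).\tag{3.10}$$

Thus, for $r\le\kappa/(2L)$, the pair $(D,r)$ is a trap, and every point of $\Sigma(\Phi,C)$ within distance $r$ of $D$ lies in $D$.

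**Lemma 3.6** *Let $(C_\tau,p_\tau)$ be states indexed by a compact interval, with a common sharpness constant $\kappa$. Suppose that $C_\tau$ decreases and $p_\tau$ is continuous. Then finitely many moves lead from the first state to the last.*

*Proof* Let $L$ and $M$ be a Lipschitz constant and a bound for $f$ on the largest set, and put $r=\kappa/(2L)$. Let $\tau<\tau'$ and $\delta=\|p_\tau-p_{\tau'}\|$. If $x\in C_\tau$ and $\|x-p_{\tau'}\|=r$, then

$$\langle f(x),x-p_{\tau'}\rangle\ge\kappa(r-\delta)-L(r+\delta)^2-M\delta.$$

This is positive when $\delta$ is below a fixed number less than $r$. By (3.10), the trap $(\{p_{\tau'}\},r)$ then gives a move. Take a sufficiently fine partition. ∎

**Lemma 3.7** *Let $T=T_G$, and let $(D,r)$ be a trap for $C=\operatorname{Fix}(T)$. There are $\eta,\delta>0$ and $\bar k$ with the following property. If $T':\mathbb R^n\to C_0$ is nonexpansive, fixes $D$ pointwise and satisfies $\sup\|T'-T\|\le\delta$, then for $k\ge\bar k$ the operator $T'(I-\lambda_kf)$ maps*

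$$\mathcal W=\{x\in C_0:d(x,C)<\eta,\ d(x,D)<r\}$$

*into itself.*

*Proof* By compactness, choose $\eta\in(0,r)$ such that $\langle f(x),x-P_Dx\rangle\ge\eta$ whenever $x\in C_0$, $d(x,C)\le\eta$ and $r-\eta\le d(x,D)\le r$. By (2.1),

$$\max\{d(Tx,C):x\in C_0,\ d(x,C)\le\eta\}=\eta-3\delta$$

for some $\delta>0$. Put $M=\max_{C_0}\|f\|$. Choose $\bar k$ so that $\lambda_kM\le\delta$ and $\lambda_kM^2\le2\eta$ for $k\ge\bar k$.

For $x\in\mathcal W$, the image $x^+$ satisfies $d(x^+,C)\le\eta-\delta$ and

$$d(x^+,D)\le\|x-\lambda_kf(x)-P_Dx\|.$$

If $d(x,D)<r-\eta$, the right side is less than $r$. Otherwise its square is at most $d(x,D)^2-2\lambda_k\eta+\lambda_k^2M^2<r^2$. ∎

**Lemma 3.8** *Let $(C_i,p_i)\to(C_{i+1},p_{i+1})$, $i\ge0$, be moves with traps $(D_i,r_i)$, and suppose that $\Sigma(\Phi,C_0)=\{p_0\}$. There are a function $G$ with zero set $\bigcap_iC_i$ and integers $k_0<k_1<\cdots$ such that every sequence (1.2) with $T=T_G$ satisfies*

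$$\|x_{k_i}-p_i\|\le2^{-i},\qquad d(x_k,D_i)\le r_i+2^{-i}\quad(k_i\le k\le k_{i+1}).$$

*Proof* We choose positive weights $\mu_j$ inductively. Put $G_i=\sum_{j=1}^i\mu_jd(\cdot,C_j)$ on $C_0$ and $T_i=T_{G_i}$, so that $\operatorname{Fix}(T_i)=C_i$. All operators considered take values in $C_0$. An *orbit* will therefore mean a sequence (1.2) started at time $2$ from any $x_2\in C_0$.

The induction hypothesis is that all $T_i$-orbits converge to $p_i$. For $i=0$ this follows from Theorem 3.3(iii). The convergence is necessarily uniform in $x_2$. Indeed, apply Lemma 3.7 to a trap $(\{p_i\},r)$ with $r$ arbitrarily small. The sets $\{x_2:x_k\in\mathcal W\}$, $k\ge\bar k$, are relatively open, increasing, and cover the compact set $C_0$.

Now apply Lemma 3.7 to $T_i$ and $(D_i,r_i)$, obtaining $\mathcal W_i$, $\delta_i$ and $\bar k_i$. Since $p_i\in\mathcal W_i$, there is $\rho_i\in(0,2^{-i}]$ such that $\mathcal W_i$ contains all points of $C_0$ within distance $\rho_i$ of $p_i$. Choose $k_i\ge\max\{2,\bar k_i\}$, larger than the earlier indices, so that $\|x_{k_i}-p_i\|\le\rho_i/2$ for all $T_i$-orbits.

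Decrease $\delta_i$ so that, if $\sup\|T'-T_i\|\le\delta_i$, orbits of $T'$ and $T_i$ with the same $x_2$ differ by at most $\rho_i/2$ up to time $k_i$. By (3.9), there is $\varepsilon_i>0$ such that adding further terms of total weight at most $\varepsilon_i$ changes $T_i$ by at most $\delta_i$. Set

$$\mu_{i+1}=2^{-i-1}\min_{j\le i}\varepsilon_j.$$

Every $T_{i+1}$-orbit lies in $\mathcal W_i$ at time $k_i$. It stays there because $D_i\subset C_{i+1}$. Its only possible stationary cluster point is $p_{i+1}$, so it converges to $p_{i+1}$ by Theorem 3.3(iii). This completes the induction.

Let $G=\lim_iG_i$. Since $\sum_{j>i}\mu_j\le\varepsilon_i$, every $T_G$-orbit stays within $\rho_i/2$ of the corresponding $T_i$-orbit up to time $k_i$. Using this for $i$ and $i+1$ gives the two estimates. ∎

It remains to construct the moves.

**Lemma 3.9** *Suppose that $\operatorname{ind}(\Phi,0)\ge3$. There are a point $b_\infty\ne0$ and a chain of moves as in Lemma 3.8 such that*

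(i) *$\langle f(y),b_\infty-y\rangle<0$ for every $y$ in the open segment $(0,b_\infty)$;*

(ii) *along a subsequence of indices, $p_i\to0$, $p_{i+1}\to b_\infty$, $r_i\to0$, and $D_i\to[0,b_\infty]$ in the Hausdorff metric.*

*Proof* **Step 1: local coordinates.** Adding a constant to $\Phi$, or multiplying it by a positive constant, does not affect moves. We may thus assume that $\Phi(0)=0$ and that $e=f(0)$ is a unit vector. Choose a three-dimensional $E\subset e^\perp$ on which $\nabla^2\Phi(0)$ is negative definite, and identify $E$ with $\mathbb R^3$. All our sets will lie in $E\oplus\mathbb Re$, so we may replace $\Phi$ by its restriction to this space. Write

$$\Psi(x,x')=\langle f(x),x'-x\rangle.$$

For small $(y,h)\in E\times\mathbb R$, let $X(y,h)$ be the point near $0$ with $E$-component $y$ and $\Phi$-value $h$. The map $X$ is $C^2$, and its derivative at $0$ is the identity. We work in a small ball about $0$ where $X$ is $2$-Lipschitz, $f$ is $L$-Lipschitz, $\|f-e\|\le\frac12$, and the estimates of this step hold.

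For $x=X(y,h)$ and $x'=X(y+\Delta y,h+\Delta h)$, Taylor's formula gives $\Psi(x,x')\ge\Delta h+c\|\Delta y\|^2-c'(\Delta h)^2$ with constants $c,c'>0$. Near $0$ we therefore have

$$\Psi(x,x')\ge\min\{\tfrac12\Delta h,\tfrac32\Delta h\}+c\|\Delta y\|^2.\tag{3.11}$$

In the plane $\Pi=\operatorname{span}(e_1,e)$, write $X(te_1,h)=te_1+g(t,h)e$. Then $g_h(0,0)=1$ and $g_{tt}(0,0)>0$. The tangent lines of the level curves are the graphs of

$$\ell_{t,h}(t')=g(t,h)+g_t(t,h)(t'-t).$$

For $x=X(te_1,h)$ and $x'=t'e_1+s'e$ we have

$$\Psi(x,x')=\langle f(x),e\rangle\bigl(s'-\ell_{t,h}(t')\bigr).\tag{3.12}$$

Near $0$ we also have

$$g_h\ge\tfrac12,\qquad\partial_h\ell_{t,h}(t')\ge\tfrac12,\qquad\partial_t\ell_{t,h}(t')\ge0\ \text{ for }t\le t'.\tag{3.13}$$

Finally, after decreasing $c$, the function

$$t\mapsto\Phi\bigl(te_1+\ell_{0,h}(t)e\bigr)\tag{3.14}$$

has second derivative at most $-2c$. At $t=0$ its value is $h$ and its derivative is $0$.

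Fix $s_0>0$ such that our ball has radius greater than $2s_0$. With $B$ from Lemma 2.2, fix $\theta>0$ satisfying

$$12B\theta^2\le c,\qquad144L\theta\le c^{3/2}.$$

Let $R>0$ be small in terms of these constants. Put $H=\theta^2R^2$ and $\varepsilon_m=2^{-m}H$ for $m\ge0$.

**Step 2: the laps.** Let $a_m=X(0,-\varepsilon_m)$. By (3.14) there is a unique $t_m\in(0,\theta R/\sqrt c\,]$ such that

$$b_m=t_me_1+\ell_{0,-\varepsilon_m}(t_m)e\quad\text{satisfies}\quad\Phi(b_m)=-H-\varepsilon_m.$$

For small $R$ we have $\|a_m\|,\|b_m\|\le3\theta R/\sqrt c$. Moreover, $a_m\to0$ and $b_m\to b_\infty$, where $b_\infty$ is a positive multiple of $e_1$ and $\Phi(b_\infty)=-H$. Statement (i) follows from (3.14) with $h=0$.

For $m\ge1$, choose a Lipschitz path $u_m$ that equals $u$ outside $(1,2)$ and satisfies

$$\sup\|u_m-u\|\le\delta_m:=(96B\,2^m)^{-1/2}<\tfrac14.$$

Put $\tau_m=t_{m-1}/R\in(0,1)$. Let $o_m$ decrease affinely from $\varepsilon_{m-1}$ to $\varepsilon_m$ on $[\tau_m,3]$. The $m$th lap is

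$$\Gamma_m(\tau)=X\bigl(Ru_m(\tau),\,Hw(\tau)-o_m(\tau)\bigr),\qquad\tau\in[\tau_m,3].$$

It runs from $b_{m-1}$ to $a_m$. All laps lie within $O(R)$ of $0$, and $\Phi$ takes values in $[-2H,0]$ on them. Order the pairs $(m,\tau)$ lexicographically, and put

$$C_{m,\tau}=\overline{\operatorname{conv}}\{\Gamma_j(\tau'):(j,\tau')\ge(m,\tau)\}.$$

We claim that, for $x=\Gamma_m(\tau)$ and $x'=\Gamma_j(\tau')$ with $(j,\tau')\ge(m,\tau)$,

$$\Psi(x,x')\ge\sigma/4,\qquad\text{where }\sigma:=o_m(\tau)-o_j(\tau')\ge0.\tag{3.15}$$

*Case 1: $j=m$.* Here $\Delta h\ge\sigma\ge\varepsilon_m(\tau'-\tau)/3$. Since $u_m$ and $X$ are Lipschitz, (3.11) gives (3.15) and also

$$\Psi(x,x')\ge\Delta h/2\ge\kappa_m\|x'-x\|\tag{3.16}$$

for some $\kappa_m>0$.

*Case 2: $j>m$ and $(\tau,\tau')\notin[2,3]\times[0,1]$.* If $\tau\le5/2$, then $\sigma\ge\varepsilon_m/6$, and Lemma 2.2(iii) gives

$$H(w(\tau)-w(\tau'))\le2B\theta^2\|\Delta y\|^2+8HB\delta_m^2\le2B\theta^2\|\Delta y\|^2+\sigma/2.$$

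If $\tau>5/2$, then $\|u(\tau)-u(\tau')\|\le2\|\Delta y\|/R$. Indeed, an approximation error occurs only for $\tau'\in(1,2)$, and there $\|u(\tau)-u(\tau')\|\ge\frac12$. In both situations,

$$\Delta h\ge\sigma/2-4B\theta^2\|\Delta y\|^2.$$

By (3.11), $\Psi(x,x')\ge\sigma/4+(c-6B\theta^2)\|\Delta y\|^2\ge\sigma/4$.

*Case 3: $j>m$, $\tau\ge2$ and $\tau'\le1$.* Write $x=X(te_1,h)$ and $x'=t'e_1+s'e$. Then $t\le0$, $t'\ge t_{j-1}$, and $h=-o_m(\tau)\le-\varepsilon_{j-1}$. By (3.14), the value of $\Phi$ at $t'e_1+\ell_{0,-\varepsilon_{j-1}}(t')e$ is at most $-H-\varepsilon_{j-1}$, whereas $\Phi(x')=-H-o_j(\tau')$. Hence (3.13) gives

$$s'-\ell_{0,-\varepsilon_{j-1}}(t')\ge\tfrac12\bigl(\varepsilon_{j-1}-o_j(\tau')\bigr),$$

$$\ell_{0,-\varepsilon_{j-1}}(t')-\ell_{t,h}(t')\ge\tfrac12\bigl(o_m(\tau)-\varepsilon_{j-1}\bigr).$$

Adding these inequalities and using (3.12) proves (3.15).

**Step 3: climbing.** Fix $m$ and $\tau^*\in(\tau_m,3)$. For $\tau\le\tau^*$ and $j>m$, the right side of (3.15) is bounded away from zero. Together with (3.16), this gives $\kappa>0$ such that

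$$\Psi(\Gamma_m(\tau),x')\ge\kappa\|x'-\Gamma_m(\tau)\|$$

for all $\tau\le\tau^*$ and all points $x'$ generating $C_{m,\tau}$. The inequality defines a closed convex set of points $x'$, so it holds throughout $C_{m,\tau}$. By Lemma 3.6, finitely many moves lead from $(C_{m,\tau_m},b_{m-1})$ to $(C_{m,\tau^*},\Gamma_m(\tau^*))$.

**Step 4: falling.** Fix $m\ge1$ and write $a=a_m$, $b=b_m$ and $C^+=C_{m+1,\tau_{m+1}}$. Since $\Psi(a,b)=0$, we have

$$\Lambda(x):=\Psi(a,x)=\langle f(a),x-b\rangle.$$

Let $x^\perp$ denote the component of $x$ orthogonal to $\Pi$. We claim that, for some $\kappa>0$,

$$\Lambda(x)\ge\kappa\|x-b\|,\qquad\Lambda(x)\ge\tfrac14cR\|x^\perp\|\qquad(x\in C^+).\tag{3.17}$$

It suffices to check the generating points $x=\Gamma_j(\tau')$. On $\Gamma_{m+1}([\tau_{m+1},1])$ the first inequality follows from (3.15), since this part of the lap is Lipschitz and $o_{m+1}$ has constant negative slope. At all other generating points, (3.15) bounds $\Lambda$ away from zero.

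For the second inequality, note that $x^\perp=0$ unless $\tau'\in(1,2)$. In that case $\|\Delta y\|\ge3R/4$, and (3.11) gives

$$\Lambda(x)\ge c\|\Delta y\|^2-3H\ge\tfrac c2\|\Delta y\|^2\ge\tfrac14cR\|x^\perp\|.$$

Put $v=(b-a)/\|b-a\|$. Then $f(a)\perp v$, and $\langle f(y),v\rangle<0$ for $y\in(a,b]$. For $y\in[a,b]$, decompose

$$f(y)=\omega f(a)+\zeta+\langle f(y),v\rangle v,\qquad\zeta\perp\Pi.$$

For small $R$, the vectors $f(y)$ and $f(a)$ are close to $e$, so $\omega\in[\frac12,2]$. Since $f(0)^\perp=0$,

$$\|\zeta\|\le L\|y\|+2L\|a\|\le9L\theta R/\sqrt c\le cR/16.$$

The vector $\omega f(a)+\zeta$ is orthogonal to $v$, and by (3.17),

$$\langle\omega f(a)+\zeta,x'-b\rangle\ge\tfrac14\Lambda(x')\ge\tfrac\kappa4\|x'-b\|\qquad(x'\in C^+).\tag{3.18}$$

For $a'\in[a,b)$, put $D'=[a',b]$ and $C'=\operatorname{conv}(\{a'\}\cup C^+)$. We show that $(C',D')$ is sharp with a constant independent of $a'$. Let $x=(1-t)a'+tx'$, where $x'\in C^+$ and $t\in[0,1]$, and put $y=P_{D'}x$. If $y\ne b$, then $\langle v,x-y\rangle\le0$. Since $x-y-t(x'-b)$ is parallel to $v$, (3.18) gives

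$$\langle f(y),x-y\rangle\ge\tfrac\kappa4t\|x'-b\|\ge\tfrac\kappa4d(x,D').$$

For the case $y=b$, consider the cone $\{x:\Psi(b,x)\ge\kappa'\|x-b\|\}$. For small $\kappa'>0$ it contains $C^+$, by Step 3, and it contains $a$. Hence it contains every $C'$. This proves the uniform sharpness, and also shows that $(C',b)$ is a state.

Choose $r\le1/m$ small enough for (3.10) to apply to all these pairs. If $a'\ne a$, then $b$ is the only point of $\Sigma(\Phi,C')$ within distance $r$ of $D'$, because $\langle f(y),v\rangle<0$ on $D'$. Taking $a'=a$ shows that $([a,b],r)$ is a trap for $C_{m,3}$.

As $\tau^*\uparrow3$, the sets $C_{m,\tau^*}$ converge to $C_{m,3}$ in the Hausdorff metric. By compactness, $(D',r)$ is a trap for $C_{m,\tau^*}$ when $\tau^*<3$ is close to $3$ and $a'\ne a$ is close to $a$. We also arrange that $\Gamma_m(\tau^*)$ and $a'$ are at distance less than $r/2$ from $a$. We obtain two moves

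$$(C_{m,\tau^*},\Gamma_m(\tau^*))\to(C',b_m)\to(C_{m+1,\tau_{m+1}},b_m),\tag{3.19}$$

where the second uses a small trap about $\{b_m\}$. Alternating Steps 3 and 4 gives an infinite chain. The first moves in (3.19) form the subsequence required in (ii).

**Step 5: the initial state.** Put $C^*=C_{1,\tau_1}$. For small $R$, its diameter is less than both $1/(4L)$ and $s_0/4$. Let $\kappa$ be a sharpness constant of $(C^*,b_0)$, and put $q_s=b_0-se$ for $0\le s\le s_0$. For $x\in C^*$,

$$\Psi(q_s,x)\ge s/2+\kappa\|x-b_0\|-Ls\|x-b_0\|\ge\min\{\kappa,\tfrac14\}\|x-q_s\|.$$

Lemma 3.6 therefore applies to the states $(\operatorname{conv}(\{q_s\}\cup C^*),q_s)$ as $s$ decreases from $s_0$ to $0$. Place the resulting moves at the start of the chain, and call the first state $(C_0,p_0)$.

If $x\in C_0\setminus\{p_0\}$, then $x-p_0=t(s_0e+x'-b_0)$ for some $t>0$ and $x'\in C^*$. Thus

$$\langle f(x),x-p_0\rangle\ge t(s_0/2-2\operatorname{diam}C^*)>0.$$

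Consequently $\Sigma(\Phi,C_0)=\{p_0\}$. ∎

*Proof of Theorem 3.5* After a translation, $\operatorname{ind}(\Phi,0)\ge3$. Apply Lemma 3.8 to the chain of Lemma 3.9. Every sequence (1.2) lies in $C_0$ from time $2$ on. Infinitely often it passes from near $0$ to near $b_\infty$ while remaining near $[0,b_\infty]$, with errors tending to zero. Since $\|x_{k+1}-x_k\|\to0$, every point of this segment is a cluster point.

By Theorem 3.3(i), $b_\infty\in\operatorname{Fix}(T)$. Lemma 3.9(i) now shows that no point of $(0,b_\infty)$ is stationary and that $\Phi(b_\infty)<\Phi(0)$. ∎

### 3.4 The characterization

**Theorem 3.10** *Let $\Phi:\mathbb R^n\to\mathbb R$ be real analytic, and fix any admissible sequence $\{\lambda_k\}$. The following statements are equivalent.*

(i) *$\operatorname{ind}\Phi\le2$.*

(ii) *$\Phi(\Sigma(\Phi,K))$ is null for every closed convex set $K$.*

(iii) *For every strongly nonexpansive $T$ with a fixed point, all cluster points of every bounded sequence (1.2) lie in $\Sigma(\Phi,\operatorname{Fix}(T))$.*

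(iv) *For every such $T$ and every bounded sequence (1.2), the values $\Phi(x_k)$ converge.*

*The equivalence remains valid if $T$ is restricted to proximal mappings with bounded range.*

*Proof* Theorem 3.4(a) shows that (i) implies (ii). By Theorem 3.3(iii), statement (ii) implies (iii) and (iv). If (i) fails, Theorem 3.5 gives a proximal mapping with bounded range that violates both (iii) and (iv). ∎

**Remark 3.11** (i) By (3.2), the condition $\|x_{k+1}-x_k\|=o(\lambda_k)$ forces all cluster points of a bounded sequence to be stationary. In Theorem 3.5 it therefore fails from every starting point. For a $C^2$ objective of index at least three, no admissible step sequence guarantees this condition for all $T$.

(ii) Theorem 3.10 does not assert that $\{x_k\}$ converges to a single point. Analyticity is used only in Theorem 3.4(a). We do not know whether $C^\infty$ smoothness would suffice there.

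## 4 Some related problems

We apply the preceding results to three classes of problems.

### 4.1 A split nonconvex minimization problem

**Corollary 4.1** *Let $\{x_k\}$ be a bounded sequence generated by Algorithm 3.1. Its cluster points lie in $\Sigma(\Phi,K)$, and $\Phi(x_k)$ converges, in either of the following cases.*

(i) *$\phi$ is convex, $\nabla\psi$ is locally Lipschitz, and $\operatorname{rank}A\le2$.*

(ii) *$\bar\alpha=0$, $\psi$ is $C^3$, and $\operatorname{rank}A\le3$.*

*For every admissible $\{\lambda_k\}$, neither rank bound can be increased, even for polynomial objectives of degree at most two. In case (ii), this remains true with $T=I$ and $S$ a metric projection.*

Case (ii) includes the regime $\alpha_k=o(\beta_k^2)$ of [3] whenever $\{\beta_k\}$ is admissible.

*Proof* The positive statements follow from Theorem 3.3 and Theorem 3.4(b), (c). In the counterexamples we take $n=4$, $\gamma=1$ and $\beta_k=\lambda_k$.

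For (i), write points as $(y,s)\in\mathbb R^3\times\mathbb R$. Take $A(y,s)=y$, $S=I$, $\phi(y,s)=s$, $\psi(y)=-\|y\|^2$ and $\alpha_k=\lambda_k$. Algorithm 3.1 becomes (1.2) for $\Phi=s-\|y\|^2$, which has index $3$. Apply Theorem 3.5.

For (ii), let $G$ be given by Theorem 3.5 for $\Phi(x)=-\|x\|^2$ on $\mathbb R^4$. Take $T=I$, $\phi=0$, $Ax=(x,0)\in\mathbb R^5$, $\psi(x,t)=-\|x\|^2$ and $S=P_Q$, where

$$Q=\{(x,t):x\in C_0,\ t\ge G(x)\}.$$

Then $A^*P_QA=T_G$ and $K=\operatorname{Fix}(T_G)$. Algorithm 3.1 is therefore (1.2) with the operator $T_G$. ∎

Solvability of (1.3) does not prevent the failure. With the same $G$, take instead $A=T=I$, $S=T_G$, $\phi=0$ and $\psi=-\|\cdot\|^2$. This produces the same sequences, and the solution set of (1.3) is now the nonempty set $\Sigma(\Phi,K)$.

### 4.2 A multiplicative problem over a fixed point set

Consider the minimization of $\Phi=\phi_1\cdots\phi_p$ over $\operatorname{Fix}(T)$, where the factors are positive, convex and real analytic on $\mathbb R^n$.

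**Corollary 4.2** *Statements (iii) and (iv) of Theorem 3.10 hold for all such products, in all dimensions, if and only if $p\le3$.*

*Proof* At a noncritical point $x$, the subspace $\bigcap_i\nabla\phi_i(x)^\perp$ has codimension at most $p-1$ in $\nabla\Phi(x)^\perp$. On it, the Hessian form of $\Phi$ equals $\sum_i(\Phi/\phi_i)\nabla^2\phi_i$, which is positive semidefinite. Hence $\operatorname{ind}\Phi\le p-1$.

For $p\ge4$, take $\Phi(x)=\prod_{i=1}^p(1+x_i^2)$ on $\mathbb R^p$. At $(2,\dots,2)$ the Hessian of $\log\Phi$ is negative definite, so $\operatorname{ind}\Phi=p-1\ge3$. Theorem 3.10 gives both conclusions. ∎

### 4.3 A linearly perturbed problem

Theorem 3.5 shows that a random starting point does not repair the method. A random linear perturbation of the objective does, for the perturbed problem. The genericity argument is standard; compare [17].

**Corollary 4.3** *Let $\nabla\Phi$ be locally Lipschitz on $\mathbb R^n$, and let $T$ be strongly nonexpansive with $K=\operatorname{Fix}(T)\ne\emptyset$. Put $\Phi_v=\Phi-\langle v,\cdot\rangle$. For almost every $v$, every bounded sequence (1.2) for $\Phi_v$ with admissible steps converges to a point of $\Sigma(\Phi_v,K)$.*

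*Proof* The map $F(y)=\nabla\Phi(P_Ky)+y-P_Ky$ is locally Lipschitz. By the area formula, for almost every $v$ the set $F^{-1}(v)$ has finitely many points in each ball. If $x\in\Sigma(\Phi_v,K)$, then $y=x-\nabla\Phi(x)+v$ satisfies $P_Ky=x$ and $F(y)=v$. Thus $\Sigma(\Phi_v,K)$ also has finitely many points in each ball.

By Theorem 3.3, the cluster set is a finite subset of $\Sigma(\Phi_v,K)$. Since $\|x_{k+1}-x_k\|\to0$, it is connected, and hence is a single point. ∎

## References

1. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504. Elsevier, Amsterdam (2001)
2. Iiduka, H: Fixed point optimization algorithm and its application to power control in CDMA data networks. *Math. Program.* **133**, 227–242 (2012)
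3. Ansari, QH, Nimana, N, Petrot, N: Split hierarchical variational inequality problems and related problems. *Fixed Point Theory Appl.* **2014**, Article ID 208 (2014)
4. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **8**, 221–239 (1994)
5. Censor, Y, Segal, A: The split common fixed point problem for directed operators. *J. Convex Anal.* **16**, 587–600 (2009)
6. Benaïm, M, Hofbauer, J, Sorin, S: Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* **44**, 328–348 (2005)
7. Davis, D, Drusvyatskiy, D, Kakade, S, Lee, JD: Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* **20**, 119–154 (2020)
8. Ioffe, AD: A Sard theorem for tame set-valued mappings. arXiv:math/0607697 (2006)
9. Merchav, R, Sabach, S: A first-order method for nonconvex simple bi-level optimization. arXiv:2611.39663 (2026)
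10. Ríos-Zertuche, R: Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699 (2020)
11. Whitney, H: A function not constant on a connected set of critical points. *Duke Math. J.* **1**, 514–517 (1935)
12. Pavlica, D, Zajíček, L: Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$. *Indiana Univ. Math. J.* **55**, 1195–1207 (2006)
13. Fu, JHG: Tubular neighborhoods in Euclidean spaces. *Duke Math. J.* **52**, 1025–1046 (1985)
14. Bruck, RE, Reich, S: Nonexpansive projections and resolvents of accretive operators in Banach spaces. *Houst. J. Math.* **3**, 459–470 (1977)
15. Bates, SM: Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Am. Math. Soc.* **117**, 279–283 (1993)
16. Pass, B: On the local structure of optimal measures in the multi-marginal optimal transportation problem. *Calc. Var. Partial Differ. Equ.* **43**, 529–536 (2012)
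17. Drusvyatskiy, D, Lewis, AS: Generic nondegeneracy in convex optimization. *Proc. Am. Math. Soc.* **139**, 2519–2527 (2011)
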